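# Approximation Factor Two Is a Sharp Threshold for Tree-Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity patterns that form a rooted subtree occur in wavelet analysis, hierarchical feature selection, and clustering. There are only $2^{O(k)}$ such patterns of size $k$, so one hopes to recover the corresponding signals in $\mathbb R^n$ from $O(k)$ linear measurements instead of $k\log(n/k)$. In this paper, we show that, for uniform recovery in the $\ell_1$ norm, the possible saving changes abruptly at the approximation factor two. For every factor below two, any measurement matrix needs $k(\log(n/k))^{1/2-o(1)}$ rows. For every factor above two, $O(k(\log\log(n/k))^2)$ rows and an efficient decoder suffice. The latter result extends to every structured sparsity model, and the same threshold appears for block sparsity. We also prove that the best factor attainable with $O(k)$ rows is $\Theta(\log\log(n/k))$. Thus, a question of Indyk has a negative answer for every constant factor, and the necessary overhead is exponentially larger on one side of the threshold than on the other.

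## I. Introduction

### A. Objective of this study

In this paper, we study how many linear measurements are needed to learn a vector that is close to tree-sparse. We identify the $n$ coordinates with the nodes of a perfect binary tree. Let $\mathcal T_k$ be the family of connected sets of $k$ nodes that contain the root. We seek a matrix $A\in\mathbb R^{m\times n}$ and a decoder $\Delta$ such that

$$\|x-\Delta(Ax)\|_1\le C\min_{T\in\mathcal T_k}\|x_{T^c}\|_1\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

Indyk asked whether $m=O(k)$ is possible with a constant $C$ [1, Question 15].

We show that the number of rows depends strongly on which constant is requested. Let $L=\log_2(n/k)$ and $k\ge\log_2n$. For fixed $C$ and $L\to\infty$, the least possible ratio $m/k$ satisfies the following bounds.

| Factor | Lower bound | Upper bound |
|---|---|---|
| $1<C<2$ | $L^{1/2-o(1)}$ (Corollary 1) | $O(L)$ (known [2]) |
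| $C>2$ | $(\log L)^{1-o(1)}$ (Theorem 3) | $O((\log L)^2)$ (Theorem 2) |

Our main result is the separation between the two rows. In particular, a $(1+\varepsilon)$-approximation with $\varepsilon<1$ always costs a power of the logarithm, whereas a $(2+\varepsilon)$-approximation does not. The lower bounds hold for all matrices and all decoders. We do not determine the exact exponent within either row.

### B. Applications and previous studies

Tree sparsity describes the wavelet coefficients of piecewise smooth signals [3]. It is a basic example in learning with structured sparsity [4], and it underlies sketches for $k$-median clustering and the earth mover distance [5].

Without structure, $\Theta(kL)$ measurements are necessary and sufficient for a constant factor [6], [7], and any fixed factor $1+\varepsilon$ is attainable at this order [2]. Hence, no threshold of the above kind exists for ordinary sparsity.

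Baraniuk et al. [3] showed that $O(k)$ measurements preserve the Euclidean norms of tree-sparse vectors. Indyk and Price [5] derived (1) from this with $C=O(\sqrt L)$. Indyk and Razenshteyn [8] obtained $C=3+\varepsilon$ with $O(kL/\log L)$ rows and an exponential-time decoder. Efficient decoding for related expander matrices was studied in [9].

The authors of [8] also proved that their number of rows is optimal among matrices that nearly preserve the $\ell_1$ norms of tree-sparse vectors. However, this property is only sufficient for (1), and so their bound does not apply to recovery itself. Theorem 2 shows that recovery is possible with an exponentially smaller overhead. Our lower bounds assume no isometry property. They examine the convex hull of the columns of an arbitrary matrix.

### C. Organization of this paper

Section II gives the notations. Section III proves the lower bound below factor two. Section IV describes recovery above factor two and derives the threshold. Sections V, VI, and VII contain a discussion, future work, and the conclusion.

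## II. Notations used for sparsity models

A *model* $\mathcal M$ is a nonempty family of subsets of $\{1,\dots,n\}$, each of size at most $k$. Let $x_S$ agree with $x$ on $S$ and vanish elsewhere, and let $e_v$ be the $v$-th unit vector. We put
$$\operatorname{err}(x):=\min_{T\in\mathcal M}\|x_{T^c}\|_1 .$$

**Definition 1.** A matrix $A$ *admits the factor* $C$ if there is a map $\Delta$ such that $\|x-\Delta(Ax)\|_1\le C\operatorname{err}(x)$ for all $x$.

Taking $x=0$ gives $\Delta(0)=0$. Therefore, as in [10],
$$\|z\|_1\le C\operatorname{err}(z)\qquad\text{for all }z\in\ker A.\tag{2}$$
In particular, $C\ge1$ if $m<n$, and $\operatorname{rank}A\ge k$ for $\mathcal M=\mathcal T_k$.

We assume $L:=\log_2(n/k)\ge2$. For the tree model we also assume $k\ge\log_2n$. Each member of $\mathcal T_k$ is the set of inner nodes of a full rooted tree with $2k+1$ nodes. Under the distribution of [11, Theorem 1] with branching probability $1/2$, such a tree has probability at least $2^{-2k-1}$. Hence, $|\mathcal T_k|\le2^{2k+1}$.

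Let $B$ be the Euclidean unit ball of $\mathbb R^m$, $P^\circ$ the polar body of $P$, and $\operatorname{cov}(P,Q)$ the least number of translates of $Q$ that cover $P$. Mutual information $I$ and differential entropy $h$ are measured in nats. Positive constants $c$ and $c_q$ may change between occurrences and depend only on their subscripts.

## III. Lower bound below factor two

The lower bound uses only the following property of the model.

**Condition 1.** There are pairwise disjoint sets $\Omega_{ij}$ of coordinates, for $1\le i\le\ell$ and $1\le j\le N$, each of size at least $2^b$. There is also a random array $W=(W_{ij})$ such that:

1. each row $W_i$ is uniform on $\prod_j\Omega_{ij}$;
2. the entries of any two realizations of $W$ together lie in one member of $\mathcal M$.

Different rows may be strongly dependent.

**Example 1.** Consider $\mathcal T_k$ with $L\ge10$. Choose powers of two $\ell$ and $N$ with
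$$L/20<\ell\le L/10,\qquad k/20<N\ell\le k/10.\tag{3}$$
From each of the $N$ nodes at depth $d_0=\log_2N$, draw an independent uniform downward path of length $2\ell$. The tree is deep enough, since its depth is at least $\log_2k+L-1$. Let $W_{ij}$ be the node of the $j$-th path at depth $d_0+\ell+i$. Two such systems of paths lie in a rooted subtree with at most $2N+4N\ell\le k$ nodes. Thus, Condition 1 holds with $b=\ell$.

**Theorem 1.** Let $1<q<2$ and $0<\delta\le1$. Suppose that Condition 1 holds with $b\ge64/\delta$. If $A\in\mathbb R^{m\times n}$ admits the factor $2-\delta$, then
$$m\ge c_q\,\delta^2Nb\,\ell^{q/4}.$$

**Example 2.** We first explain the origin of the number two. Suppose that each $v\in T\in\mathcal T_k$ has its own twin $v'\notin T$ with the same column of $A$. Then $z=\sum_{v\in T}(e_v-e_{v'})$ is in the kernel, $\|z\|_1=2k$, and $\operatorname{err}(z)\le k$. Hence, (2) gives $C\ge2$. A good matrix has no exact twins. However, each row of $W$ has a rough twin, and the discrepancies of the $\ell$ rows can be made to cancel.

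To measure these discrepancies, we use the following theorem of Pisier [12, Ch. 7].

**Proposition 1.** For $1<q<2$, every symmetric convex body in $\mathbb R^m$ has an invertible linear image $K$ such that, for $P\in\{K,K^\circ\}$ and $t>0$,
$$\log\operatorname{cov}(P,tB)\le c_qm/t^q,\qquad \log\operatorname{cov}(B,tP)\le c_qm/t^q.\tag{4}$$

It is usually stated for $t\ge1$. The case $t<1$ follows from $\operatorname{cov}(Q,tQ)\le(3/t)^m$ by enlarging $c_q$.

Deleting dependent rows of $A$ and multiplying it on the left by an invertible matrix preserve the admitted factor. Therefore, in all lower bounds we may assume that
$$K=\{Ax:\|x\|_1\le1\}$$
is a convex body that satisfies (4).

**Lemma 1.** Let $U$ be uniform on a product of $N$ sets, each of size at least $2^b$. If $I(U;U')\le\kappa$, then the expected fraction of indices with $U_j=U'_j$ is at most $\kappa/(Nb\log2)+1/b$.

*Proof:* Independence of the $U_j$ and Fano's inequality give
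$$\kappa\ge\sum_jI(U_j;U'_j)\ge\sum_j\big(b\Pr\{U_j=U'_j\}-1\big)\log2.\qquad\blacksquare$$

*Proof of Theorem 1:* Put $\kappa=\delta Nb(\log2)/64$ and $t=(c_qm/\kappa)^{1/q}$, with the constant of (4). Let $x_i=N^{-1}\sum_je_{W_{ij}}$, so that $Ax_i\in K$.

First, we construct the twins. Cover $K$ by at most $e^\kappa$ translates of $tB$, and let $Z_i$ be the index of the first one that contains $Ax_i$. Given $W$, draw $W'_i$ from the conditional law of $W_i$ given $Z_i$, and define $x'_i$ from $W'_i$ in the same way. Then $W'_i$ is uniform, $I(W_i;W'_i)\le\kappa$, and $\|A(x_i-x'_i)\|_2\le2t$.

Next, we cancel the discrepancies. Averaging the squared norm over all choices of signs shows that there are $\sigma_i\in\{\pm1\}$, depending on $(W,W')$, such that
$$z:=\frac1\ell\sum_{i=1}^\ell\sigma_i(x_i-x'_i)\quad\text{satisfies}\quad\|Az\|_2\le\frac{2t}{\sqrt\ell}.$$

Then, we move to the kernel. By (4), the ball $(2t/\sqrt\ell)B$ is covered by at most $e^\kappa$ translates of $(2t^2/\sqrt\ell)K$. Let $Z$ be the index of the first one that contains $Az$. Let $(\tilde W,\tilde W',\tilde z)$ be a conditionally independent copy of $(W,W',z)$ given $Z$. With $\zeta=4t^2/\sqrt\ell$, we have $A(z-\tilde z)\in\zeta K$. Hence, there is a vector $u$ with
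$$\|u\|_1\le\zeta,\qquad z-\tilde z-u\in\ker A.$$

One member of $\mathcal M$ contains the entries of both $W$ and $\tilde W$. Only $W'$, $\tilde W'$, and $u$ contribute outside this member. Therefore,
$$\operatorname{err}(z-\tilde z-u)\le2+\zeta.\tag{5}$$

On the other hand, the four rows $W_i,W'_i,\tilde W_i,\tilde W'_i$ are uniform, and each pair of them has mutual information at most $\kappa$. By Lemma 1, each of the six pairs agrees on an expected fraction at most $\delta/32$ of its positions. Without agreements, $\|z-\tilde z\|_1$ would equal $4$, because the $\Omega_{ij}$ are disjoint. Each agreement removes at most $2/(N\ell)$. Thus,
$$\mathbb E\|z-\tilde z-u\|_1\ge4-3\delta/8-\zeta.\tag{6}$$

From (2), (5), and (6), we obtain $4-3\delta/8-\zeta\le(2-\delta)(2+\zeta)$, and so $\zeta\ge\delta/2$. This means $t^2\ge\delta\sqrt\ell/8$. Substituting it into $m=\kappa t^q/c_q$ and using $\delta^{q/2}\ge\delta$ proves the theorem. $\blacksquare$

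**Corollary 1.** Let $0<\eta<1/4$ and $0<\delta\le1$. Every matrix that admits the factor $2-\delta$ for $\mathcal T_k$ has
$$m\ge c_\eta\,\delta^2\,k\,L^{1/2-\eta}.$$

*Proof:* If $L\ge1280/\delta$, apply Theorem 1 to Example 1 with $q=2-4\eta$. Otherwise, $\delta^2\sqrt L$ is bounded, and $m\ge k$ suffices. $\blacksquare$

## IV. Recovery above factor two

In this section, we describe what is possible on the other side of the threshold. The proofs are given in Appendix A.

### A. Factor $2+\varepsilon$ for every model

A *projection* onto $\mathcal M$ takes a vector $w$ and returns a member $T$ that maximizes $\|w_T\|_1$.

**Theorem 2.** Let $\mathcal M$ be any model, let $D=\lceil\max\{k,\log_2|\mathcal M|,\log_2n\}\rceil$, and let $0<\varepsilon\le1$. There is a matrix with
$$m=O\big(\varepsilon^{-4}D(\log L)^2\big)$$
rows that admits the factor $2+\varepsilon$. Moreover, for every $t$ and every $x$, Algorithm 1 in Appendix B returns $\hat x$ with
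$$\|x-\hat x\|_1\le(2+\varepsilon)\operatorname{err}(x)+2^{-t}\|x\|_1.\tag{7}$$
It uses $t+1$ linear programs, $t+O(1/\varepsilon)$ projections, and polynomially many further arithmetic operations.

**Remark 1.** For trees, $D=O(k)$, and a projection is computed by dynamic programming in $O(nk)$ operations [13].

### B. Best factor with few measurements

**Theorem 3.** Let $C^*(m)$ be the infimum of the factors admitted for $\mathcal T_k$ by matrices with $m$ rows. For every $\eta>0$ and $k\le m<n$,
$$C^*(m)\ge c_\eta(k/m)^{1+\eta}\log L.\tag{8}$$
There is an absolute constant $c_0$ such that, for $m\ge c_0k$,
$$C^*(m)\le c\big(1+\sqrt{k/m}\,\log L\big).\tag{9}$$
In particular, if $m/k$ is a fixed constant at least $c_0$, then $C^*(m)=\Theta(\log\log(n/k))$ as $n/k\to\infty$.

### C. Threshold

Corollary 1 and Theorems 2 and 3 give the following.

**Corollary 2.** Let $m^*(C)$ be the least number of rows of a matrix that admits the factor $C$ for $\mathcal T_k$. For fixed $C$ and $L\to\infty$,
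$$m^*(C)\ge kL^{1/2-o(1)}\qquad\text{if }1\le C<2,$$
$$k(\log L)^{1-o(1)}\le m^*(C)\le O\big(k(\log L)^2\big)\qquad\text{if }C>2.$$

**Example 3.** Divide the coordinates into blocks of size $\ell$, and let $\mathcal M$ consist of the unions of $k/\ell\ge2$ blocks. Form $N=\lfloor k/(2\ell)\rfloor$ disjoint groups of at least $n/k$ blocks. Draw one block independently and uniformly from each group, and let $W_{ij}$ be the $i$-th coordinate of the $j$-th drawn block. Then Condition 1 holds with $b=L$. If $\ell=\Theta(L)$, then $D=O(k)$. Therefore, factors below two require $kL^{1/2-o(1)}$ rows, and factors above two require only $O(k(\log L)^2)$ rows.

## V. Discussion

The two sides of the threshold have the same explanation. With few measurements, a decoder can estimate the total mass of a group of coordinates, but it cannot always tell which member of the group carries it. If it assigns mass from outside the model to a coordinate inside the model, it pays twice: once for the mass that it misses, and once for the mass that it adds. Theorem 1 shows that this confusion is unavoidable. Theorem 2 shows that all other errors can be made negligible.

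The proof of Theorem 1 uses only (2). Hence, the bound of Corollary 1 also holds for every matrix with
$$\|z_T\|_1\le(1-\delta)\|z_{T^c}\|_1\qquad(z\in\ker A,\ T\in\mathcal T_k).$$
This is the stable null space property on which the usual analysis of $\ell_1$ minimization rests. No design of the matrix provides it for all trees with $O(k)$ rows and a fixed $\delta$.

## VI. Future work

Three quantitative questions remain. Below two, the exponent of $L$ lies between $1/2$ and $1$. Above two, the exponent of $\log L$ lies between $1$ and $2$. Finally, our results do not decide on which side the single value $C=2$ falls.

## VII. Conclusion

We located the approximation factor at which tree structure removes almost all of the logarithmic cost of uniform $\ell_1$ recovery. This factor is two. Below it, every matrix pays a power of $\log(n/k)$. Above it, the overhead is a power of $\log\log(n/k)$, and an efficient decoder achieves such an overhead.

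## Appendix A

### A. Construction of the measurement matrix

Fix an integer $a\ge2$ and put $d=aD$. Let $\mathcal U$ be the family of unions of $a$ members of $\mathcal M$, with repetitions allowed. Then $|\mathcal U|\le2^d$, and each member has at most $d$ elements.

Let $J=\lceil\log_2L\rceil$. Give each coordinate $v$ an independent uniform label $\theta_v\in[0,1)$. At level $j\in\{0,\dots,J-1\}$, partition the coordinates according to $\lfloor d\,2^{2^j}\theta_v\rfloor$. At level $J$, partition them into singletons. These partitions are nested.

We call their parts *cells*, and regard cells at different levels as distinct. A cell $E$ at level $j$ has weight $p(E)=2^j\le2d$. Each level $j$ has at most $d\,2^{2^j}$ cells. We write $x(E)=\sum_{v\in E}x_v$.

For $v\in S$, let $E_S(v)$ be the cell of smallest level whose intersection with $S$ is $\{v\}$. For fixed $S$, these cells are disjoint, because the partitions are nested.

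**Lemma 2.** With probability at least $1-2\cdot8^{-d}$,
$$\sum_{v\in S}p(E_S(v))\le57d\qquad\text{for all }S\in\mathcal U.\tag{10}$$

*Proof:* Let $g(v,w)$ be the number of integers $i\ge0$ with $\lfloor d2^i\theta_v\rfloor=\lfloor d2^i\theta_w\rfloor$. Order $S$. Let $g^-_v$ and $g^+_v$ be the maxima of $g(v,w)$ over earlier and later $w\in S$, respectively, where an empty maximum is zero.

If $E_S(v)$ is at level $j\ge1$, then $v$ shares its cell at level $j-1$ with another member of $S$. Hence, $p(E_S(v))\le1+2g^-_v+2g^+_v$ in all cases.

Given the earlier labels, $\Pr\{g^-_v\ge i\}\le2^{1-i}$ for $i\ge1$. Thus, the conditional expectation of $2^{g^-_v/2}$ is less than $8$, and
$$\Pr\Big\{\sum_{v\in S}g^-_v\ge14d\Big\}\le8^d2^{-7d}=16^{-d}.$$
The same holds for $g^+$. A union bound over $\mathcal U$ completes the proof. $\blacksquare$

Fix labels that satisfy (10), and define $H$ by $(Hx)_E=x(E)/\sqrt{p(E)}$. The next lemma adapts the standard argument for weighted sparsity [14].

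**Lemma 3.** Let $M\ge d$ and $\gamma=9(J+1)\sqrt{d/M}$. There is a matrix $G$ with $O(M)$ rows such that $A=GH$ satisfies, for all $z\in\ker A$ and $S\in\mathcal U$,
$$\sum_E\frac{z(E)^2}{p(E)}\le\frac{\gamma^2}d\|z_{S^c}\|_1^2,\qquad\sum_{v\in S}|z(E_S(v))|\le8\gamma\|z_{S^c}\|_1.\tag{11}$$

*Proof:* The number of sets $R$ of cells with total weight at most $3M$ is at most
$$e^{6M}\prod_E\big(1+e^{-2p(E)}\big)\le\exp\Big(6M+d\sum_{j\ge0}(2e^{-2})^{2^j}\Big)\le e^{7M}.$$
Thus, there are $e^{O(M)}$ subspaces $H\mathbb R^S+\mathbb R^R$, each of dimension at most $4M$. By the Gaussian subspace embedding bound [15] and a union bound, some $G$ with $O(M)$ rows satisfies $\frac12\|y\|_2\le\|Gy\|_2\le2\|y\|_2$ on all of them.

Put $u=Hz_{S^c}$ and $\|u\|_*=\sum_E\sqrt{p(E)}\,|u_E|$. Then $\|u\|_*\le(J+1)\|z_{S^c}\|_1$.

Sort the cells in decreasing order of $|u_E|/\sqrt{p(E)}$. Cut the list into groups $R_0,R_1,\dots$ of weight between $M$ and $3M$, except that the last may be lighter. Each ratio in $R_i$ is at most the weighted average of the ratios in $R_{i-1}$, and hence at most $\|u_{R_{i-1}}\|_*/M$. Therefore,
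$$\sum_{i\ge1}\|u_{R_i}\|_2\le\sqrt{3/M}\,\|u\|_*.$$
Since $GHz=0$, we have $\|Hz_S+u_{R_0}\|_2\le4\sum_{i\ge1}\|u_{R_i}\|_2$. Consequently, $\|Hz\|_2\le5\sqrt{3/M}\,\|u\|_*$, which gives the first inequality. The second follows from (10) and the Cauchy–Schwarz inequality. $\blacksquare$

### B. Proof of Theorem 2

Put $\varepsilon_0=\varepsilon/24$, $a=\lceil1/\varepsilon_0\rceil+2$, and $\alpha=\varepsilon_0/115$. Choose $M$ so that $\gamma=\alpha^{3/2}$. Then $M=O(\varepsilon^{-4}D(\log L)^2)$.

We define an estimator $\operatorname{Est}(y)$, which is a variant of the intersection of confidence intervals [16]. Compute $x'$ of least $\ell_1$ norm with $Ax'=y$. Put $\Lambda=\|x'\|_1$ and $\tau(E)=\alpha\Lambda p(E)/d$.

For each coordinate $v$, start from the value zero and visit the cells $E\ni v$ from level $0$ to level $J$. At each cell, replace the current value by the nearest point of
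$$[x'(E)-\tau(E),\ x'(E)+\tau(E)].$$
The final value is $\operatorname{Est}(y)_v$.

**Lemma 4.** For all $x$ and $S\in\mathcal U$,
$$\|(\operatorname{Est}(Ax)-x)_S\|_1\le\|x_{S^c}\|_1+\varepsilon_0\|x\|_1.$$

*Proof:* We may assume $X:=\|x\|_1>0$. Write $\tilde x=\operatorname{Est}(Ax)$ and $z=x'-x\in\ker A$. Then $\Lambda\le X$ and $\|z\|_1\le2X$. For $v\in S$, put $E_v=E_S(v)$ and $b_v=\|x_{E_v\setminus\{v\}}\|_1$. Disjointness gives $\sum_vb_v\le\|x_{S^c}\|_1$.

We use the following fact. If $s'$ is the nearest point to $s$ in an interval $\mathcal I$, then, for every real $\xi$,
$$|s'-\xi|\le\max\{|s-\xi|,\operatorname{dist}(\xi,\mathcal I)\}.\tag{12}$$

First, suppose $\Lambda\ge\alpha X$. Put $\omega(E)=\max\{|z(E)|-\tau(E),0\}$. By (11),
$$\sum_E\omega(E)\le\sum_E\frac{z(E)^2}{4\tau(E)}\le\frac{\alpha^2X^2}\Lambda\le\alpha X.$$
After the visit to $E_v$, the current value is within $b_v+2\tau(E_v)+\omega(E_v)$ of $x_v$. The interval of each later cell $E$ is within $b_v+\omega(E)$ of $x_v$. All these cells are distinct for distinct $v\in S$. Hence, (10) and (12) give
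$$\|(\tilde x-x)_S\|_1\le\|x_{S^c}\|_1+114\alpha\Lambda+\alpha X\le\|x_{S^c}\|_1+\varepsilon_0X.$$

Next, suppose $\Lambda<\alpha X$. Applying (12) with $\xi=0$ gives $|\tilde x_v|\le\tau(E_v)+\|x'_{E_v}\|_1$. Thus, $\|\tilde x_S\|_1\le(57\alpha+1)\Lambda\le2\alpha X$. Moreover, $|x_v|\le b_v+|x'(E_v)|+|z(E_v)|$, and so (11) gives $\|x_S\|_1\le\|x_{S^c}\|_1+17\alpha X$. Adding the two bounds proves the lemma. $\blacksquare$

We now analyze Algorithm 1. Let $T$ attain $\operatorname{err}(x)$, and put $\rho_i=\|x-x^i\|_1$. For $S\in\mathcal U$ containing $T_i$, Lemma 4 applied to $x-x^i$ gives
$$\|(w^i-x)_S\|_1\le\|x_{S^c}\|_1+\varepsilon_0\rho_i.\tag{13}$$

For the first loop, take $S=T\cup T_i\cup T_{i+1}$. The choice of $T_{i+1}$ implies
$$\|w^i_{S\setminus T_{i+1}}\|_1\le\|w^i_{S\setminus T}\|_1\le\|x_{S\setminus T}\|_1+\|(w^i-x)_S\|_1.$$
Therefore,
$$\rho_{i+1}\le\|x_{S^c}\|_1+\|(w^i-x)_S\|_1+\|w^i_{S\setminus T_{i+1}}\|_1\le3\operatorname{err}(x)+\rho_i/2.$$
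It follows that $\rho_t\le6\operatorname{err}(x)+2^{-t}\|x\|_1$.

For the second loop, write $w=w^t$, let $U$ be the final set, and take $S=U\cup T\in\mathcal U$. Each greedy step could have chosen $T$, and so it adds mass at least $\|w_{T\setminus U}\|_1$. Since $\|x_{T_t^c}\|_1\le\rho_t$, (13) gives
$$\|w_{T\setminus U}\|_1\le\varepsilon_0\|w_{U\setminus T_t}\|_1\le3\varepsilon_0\rho_t.$$
Consequently,
$$\|x-w_U\|_1\le\|x_{S^c}\|_1+\|(w-x)_S\|_1+\|w_{T\setminus U}\|_1\le2\operatorname{err}(x)+4\varepsilon_0\rho_t.$$
This proves (7).

The outputs for $t=1,2,\dots$ form a bounded sequence that depends only on $Ax$. Defining $\Delta(Ax)$ as one of its limit points shows that $A$ admits the factor $2+\varepsilon$. $\blacksquare$

### C. Proof of the upper bound in Theorem 3

Use Lemma 3 with $a=2$ and $M$ a small constant multiple of $m$. For $z\in\ker A$ and $S\in\mathcal U$,
$$\|z_S\|_1\le\|z_{S^c}\|_1+\sum_{v\in S}|z(E_S(v))|\le(1+8\gamma)\|z_{S^c}\|_1.$$
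Following [10], let $\hat x$ minimize $\operatorname{err}(\hat x)$ subject to $A\hat x=Ax$. Let $S$ be the union of optimal trees for $x$ and $\hat x$. Then $\|(x-\hat x)_{S^c}\|_1\le2\operatorname{err}(x)$, and so $\|x-\hat x\|_1\le(4+16\gamma)\operatorname{err}(x)$. This is (9). $\blacksquare$

### D. Proof of the lower bound in Theorem 3

Let $A$ admit the factor $C$, with $K$ in the position (4). Since $C\ge1$ and $m\ge k$, we may assume that $L$ is large. Take $N,\ell,d_0$ from Example 1, and put $\kappa=N\ell/100$. Then $1\le\kappa\le m$ and $\kappa=\Theta(k)$.

We show that a bounded linear functional gains a fixed amount at each of many scales, in the spirit of the growth arguments in [17]. Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $\mathrm{KL}(F)$ be the relative entropy of the law of $F$ with respect to that of $g$. We use the following result of Fathi [18, Theorem 1.1].

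**Proposition 2.** If $\mathbb EY=0$, then an optimal coupling of $F$ and $Y$ satisfies $\mathbb E\|F-Y\|_2^2\le2\,\mathrm{KL}(F)+2\,\mathrm{KL}(Y)$.

Taking $Y=g$ also gives $\|\mathbb EF\|_2^2\le2\,\mathrm{KL}(F)$.

**Lemma 5.** There is $r=c_q\sqrt\kappa\,(m/\kappa)^{1/q}$ such that, for each $P\in\{K,K^\circ\}$, some set $\mathcal N_P$ of at most $e^\kappa$ points satisfies $\Pr\{g\in\mathcal N_P+rP\}\ge1/2$.

*Proof:* Let $t=(c_qm/\kappa)^{1/q}$, with the constant of (4). Dudley's entropy bound [17] gives
$$w:=\mathbb E\sup_{u\in P^\circ\cap tB}\langle g,u\rangle\le c_q\int_0^t\sqrt{m/s^q}\,ds\le c_qt\sqrt\kappa.$$
The supremum is the norm of $g$ whose unit ball is $\operatorname{conv}(P\cup t^{-1}B)$. By Markov's inequality, $g\in2wP+(2w/t)B$ with probability at least $1/2$. By (4), the last ball is covered by at most $e^\kappa$ translates of $2wP$. $\blacksquare$

Let $\mu$ be the law of a node obtained by choosing $i$ uniformly from $\{1,\dots,\ell\}$ and then a uniform node at depth $d_0+\ell+i$. For independent $V_1,V_2,\dots\sim\mu$, put
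$$X_s=\frac1s\sum_{i=1}^s\big(Ae_{V_i}-\mathbb EAe_{V_i}\big)\in2K.$$

**Lemma 6.** Let $p\in[4,\ell]$ be a power of two, $s=N\ell/p$, and $\beta_0=4(C+1)r$. For $g$ independent of $X_s$,
$$I(X_s;\beta_0X_s+g)\ge5\kappa.$$

*Proof:* We first treat a dependent sample that is tree-sparse. Draw the paths of Example 1 and an independent uniform offset $o\in\{1,\dots,p\}$. Let $U=(U_1,\dots,U_s)$ list the nodes of these paths at the depths $d_0+\ell+o+(j-1)p$, for $0\le j<\ell/p$.

Given $U$, choose independently a uniform descendant $W_i$ of $U_i$ lying $p$ levels below it. The $W_i$ range over disjoint sets. They lie in a rooted subtree with at most $2N+2N\ell+sp\le k$ nodes. Hence, $x=s^{-1}\sum_ie_{W_i}$ has $\operatorname{err}(x)=0$.

Put $Y=\beta_0Ax+g$. With probability at least $1/2$, we have $g=g_0+rAz$ for some $g_0\in\mathcal N_K$ and $\|z\|_1\le1$. On this event,
$$\big\|\Delta\big((Y-g_0)/\beta_0\big)-x\big\|_1\le(C+1)r/\beta_0=1/4.$$
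Two tuples whose vectors are within $1/4$ of the same point differ in at most $s/4$ positions. Therefore, given $U$, the observation $Y$ determines a list of at most $e^\kappa2^s2^{ps/4}\le e^\kappa2^{N\ell/2}$ tuples that contains $W$ with probability at least $1/2$. There are $2^{N\ell}$ equally likely tuples. Fano's inequality for lists gives
$$I(W;Y\mid U)\ge\tfrac12\big(\tfrac12N\ell\log2-\kappa\big)-\log2\ge10\kappa.\tag{14}$$

Next, we pass to an independent sample by a correlation gap argument [19]. For a list $u$ of nodes, let $\Phi(u)=h(g+\sum_i\xi_i)-h(g)$. Here the $\xi_i$ are independent, and $\xi_i$ is $\beta_0/s$ times the column of a uniform descendant $p$ levels below $u_i$. The function $\Phi$ is nondecreasing, and it has diminishing increments by data processing [20]. The left side of (14) equals $\mathbb E\Phi(U)$.

Let $U'_i$ be the $p$-th ancestor of $V_i$, independently of $U$. It has the same law as a uniformly chosen entry of $U$. Thus,
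$$\begin{aligned}\mathbb E\Phi(U)&\le\mathbb E\Phi(U'_{1:s})+\sum_{i=1}^s\mathbb E\big[\Phi(U'_{1:s},U_i)-\Phi(U'_{1:s})\big]\\&=\mathbb E\Phi(U'_{1:s})+s\,\mathbb E\big[\Phi(U'_{1:s+1})-\Phi(U'_{1:s})\big]\le2\,\mathbb E\Phi(U'_{1:s}).\end{aligned}$$
Finally, $\mathbb E\Phi(U'_{1:s})=h(\beta_0X_s+g\mid U'_{1:s})-h(g)\le I(X_s;\beta_0X_s+g)$. $\blacksquare$

By Lemma 5, some translate $f_0+rK^\circ$ has Gaussian measure at least $e^{-\kappa}/2$. Let $\nu$ be the Gaussian law conditioned on this translate. Then $\mathrm{KL}(F)\le2\kappa$ for $F\sim\nu$.

**Definition 2.** A *state of size* $s$ is a Markov chain $F-Z-V$ such that:

1. $F\sim\nu$ and $V=(V_1,\dots,V_s)\sim\mu^{\otimes s}$;
2. $V$ is exchangeable given $Z$;
3. $I(F;Z)\le\kappa$ and $I(Z;V)\le\kappa$.

Its *value* is $\mathbb E\langle F,X_s\rangle$.

Since $\mathbb EX_s=0$, every value equals $\mathbb E\langle F-f_0,X_s\rangle$ and is at most $2r$.

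Put $\lambda=\sqrt{24m/\kappa}$. Let $Q$ be the least power of two that is at least $5+(m/\kappa)\log(8\lambda)$.

**Lemma 7.** Let $s$ be as in Lemma 6 and divisible by $8Q$. From any state of size $s$, we can construct a state of size $s/(8Q)$ whose value is larger by at least $\kappa/(2\beta_0)$.

*Proof:* By Lemma 6 and continuity, there is $\beta\in(0,\beta_0]$ such that $Y=\beta X_s+g$, with fresh noise $g$, has $h(Y)-h(g)=5\kappa$. Since $I(Y;Z)\le\kappa$,
$$4\kappa\le h(Y\mid Z)-h(g)\le5\kappa.\tag{15}$$

*Step 1: increasing the value.* Given $Z$, couple the conditional laws of $F$ and $Y$ optimally. A measurable choice exists [21, Corollary 5.22]. Then draw $V$ from its original conditional law given $(Z,Y)$. The laws of $(F,Z)$ and $(Z,V,Y)$ are unchanged. In particular, $g=Y-\beta X_s$ is still standard Gaussian given $Z$.

Apply Proposition 2 conditionally on $Z$ to $F$ and $\bar Y=Y-\mathbb E[Y\mid Z]$. The averages of the two conditional relative entropies are
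$$\mathrm{KL}(F)+I(F;Z)\le3\kappa\quad\text{and}\quad\tfrac12\big(\mathbb E\|\bar Y\|_2^2-m\big)-\big(h(Y\mid Z)-h(g)\big).$$
Expanding the square and using (15), we obtain
$$\mathbb E\langle F,\bar Y\rangle\ge\tfrac12\big(\mathbb E\|F\|_2^2+m\big)+\kappa\ge\mathbb E\langle F,g\rangle+\kappa.$$
Here $\bar Y=\beta(X_s-\mathbb E[X_s\mid Z])+g$, and the old value is $\mathbb E\langle F,\mathbb E[X_s\mid Z]\rangle$. Hence, $\mathbb E\langle F,X_s\rangle$ has increased by at least $\kappa/\beta$. Moreover, $V$ is exchangeable given $F$, and $I(F;V)\le I(Z,Y;V)\le6\kappa$.

*Step 2: reducing the information about $F$.* Keep the first $s/8$ coordinates $V'$, and write $X'=X_{s/8}$. The value is unchanged by exchangeability. The eight consecutive blocks of $V$ are independent, and each has the same joint law with $F$. Therefore, $I(F;V')\le6\kappa/8\le\kappa$.

*Step 3: restoring the Markov chain.* Put $Z'=\lambda\beta X'+g'$ with fresh standard Gaussian noise $g'$. Then $I(F;Z')\le\kappa$. Redraw $V'$ from its conditional law given $Z'$, conditionally independently of $F$. In terms of the variables before redrawing, the loss of value is
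$$\mathbb E\big\langle\mathbb E[F\mid V'],\,X'-\mathbb E[X'\mid Z']\big\rangle\le\sqrt{6\kappa}\cdot\frac{\sqrt m}{\lambda\beta}=\frac\kappa{2\beta}.$$
The first factor follows from $\mathbb E\|\mathbb E[F\mid V']\|_2^2\le2(\mathrm{KL}(F)+I(F;V'))$. The second follows by comparison with the estimator $Z'/(\lambda\beta)$.

*Step 4: reducing the information about $Z'$.* Adding an independent summand does not decrease entropy, and $\beta X'/8$ is one of eight independent summands of $\beta X_s$. Hence,
$$h(Z')\le h(\lambda\beta X'+8\lambda g')=h(\beta X'/8+g')+m\log(8\lambda)\le h(Y)+m\log(8\lambda).$$
Thus, $I(Z';V')\le5\kappa+m\log(8\lambda)\le Q\kappa$. Keep the first of $Q$ equal blocks of $V'$. As in Step 2, the value is unchanged, and the mutual information with $Z'$ becomes at most $\kappa$.

We have obtained a state, and the net gain is at least $\kappa/(2\beta)\ge\kappa/(2\beta_0)$. $\blacksquare$

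Start with $s=N\ell/4$, a constant $Z$, and independent $F$ and $V$. This state has value zero. Lemma 7 can be applied
$$j_*=\big\lfloor\log(\ell/4)/\log(8Q)\big\rfloor$$
times. Therefore, $j_*\kappa/(2\beta_0)\le2r$, that is,
$$C+1\ge\frac{j_*\kappa}{16r^2}\ge c_q(\kappa/m)^{2/q}j_*.$$
Since $C\ge1$ and $\kappa\le m$, the rounding and the additive constants can be absorbed, and we get
$$C\ge c_q(\kappa/m)^{2/q}\,\frac{\log\ell}{\log(8Q)}.$$
Finally, $\log(8Q)\le c_\eta(m/\kappa)^{\eta/2}$. Choosing $q$ with $2/q\le1+\eta/2$ and using (3) proves (8). $\blacksquare$

## Appendix B. Pseudocode of the decoder

**Algorithm 1** (recovery with factor $2+\varepsilon$).

*Input:* the measurements $y=Ax$ and an integer $t\ge0$. Ties are broken by a fixed rule.

1. Set $x^0=0$, and let $T_0$ be a fixed member of $\mathcal M$.
2. For $i=0,\dots,t-1$:
   - set $w^i=x^i+\operatorname{Est}(y-Ax^i)$;
   - choose $T_{i+1}\in\arg\max_{T'\in\mathcal M}\|w^i_{T'}\|_1$;
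   - set $x^{i+1}=w^i_{T_{i+1}}$.
3. Set $w^t=x^t+\operatorname{Est}(y-Ax^t)$ and $U=T_t$.
4. Repeat $\lceil24/\varepsilon\rceil$ times:
   - choose $T'\in\mathcal M$ that maximizes $\|w^t_{T'\setminus U}\|_1$;
   - replace $U$ by $U\cup T'$.
5. Return $\hat x=w^t_U$.
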